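# Sharp Efficiency Bounds for the Composite Partial Likelihood in Cox Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The composite partial likelihood replaces each risk set of a Cox regression model by pairwise logistic comparisons, which makes Gibbs sampling possible. We ask how much information this replacement discards. For a randomized covariate with no effect, adjusted for arbitrary prognostic covariates, we prove three sharp results on the efficiency relative to the partial likelihood. (i) Under any noninformative censoring with event probability $\rho$, the efficiency is at most $(1-\rho/2)^2/(1-\rho+\rho^2/3)$. (ii) Without censoring, it lies between $9/(2\pi^2)$ and $3/4$ whenever the linear predictor is log-concave. For a Gaussian predictor it decreases from $3/4$ to $3\sqrt3/\pi^2$ as the signal grows. (iii) Under proportional censoring hazards, no nonnegative weighting of pairs by prognostic covariates exceeds $3/4$, whereas general pairwise estimating equations can approach full efficiency. We also show that, for uncensored log-concave designs, every contrast retains an absolute fraction of the information, uniformly in the dimension and the true coefficients.

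## 1 Introduction

Inference in the Cox regression model (Cox, 1972) usually rests on the partial likelihood, which compares each failing subject with the whole risk set. The sums over risk sets are an obstacle to conjugate Bayesian computation. Tamano and Tomo (2025) remove them by comparing the failing subject with each member of the risk set separately. Their composite partial likelihood is a product of logistic factors, so the augmentation of Polson et al. (2013) yields a Gibbs sampler, called GS4Cox.

They prove consistency, note that the composite construction inflates the variance, and recenter their draws by a Newton step on the partial likelihood. The size of the inflation is left undetermined. Without prognostic covariates or censoring, the answer is the classical efficiency $3/4$ of the Wilcoxon test relative to the log-rank test. With prognostic covariates, it is not evident whether the efficiency rises or falls, or whether it stays away from zero when their effects are strong.

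In this study, we answer these questions with (i) a sharp upper bound under arbitrary censoring, (ii) sharp lower bounds for log-concave and Gaussian predictors, (iii) a dimension-free bound for all contrasts, and (iv) the exact limits of reweighting the pairs. The upper bound comes from following the eigenvalues of a Cauchy matrix as the risk set shrinks. The log-concave lower bound comes from an identity for triples of subjects and a correlation inequality.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 evaluates them in examples, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Related Work

### 2.1 Cox Regression Models

We observe independent copies $\mathcal D_i=(T_i,\delta_i,X_i)$ of $(T,\delta,X)$, where $T=\min(T^*,C^*)$, $\delta=\mathbf 1\{T^*\le C^*\}$ and $X\in\mathbb R^p$. The event time $T^*$ has hazard $h_0(t)\lambda$, with $\lambda=e^{\xi}$ and linear predictor $\xi=X^\top\beta_0$. Define
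$$
\nu_t(dx):=\Pr(X\in dx,\ T\ge t),\qquad Q(dx,dt):=\Pr(X\in dx,\ T\in dt,\ \delta=1).
$$
The mass of $Q$ is the event probability $\rho$. Inside integrals, $\lambda$ and $\lambda'$ denote the relative risks at $x$ and $x'$. The information per subject is
$$
I:=\int (x-\bar x_t)(x-\bar x_t)^\top dQ,\qquad \bar x_t:=\frac{\int x\lambda\,d\nu_t}{\int\lambda\,d\nu_t}.
$$
Under the usual conditions, $I^{-1}$ is both the asymptotic covariance of the maximum partial likelihood estimator and the semiparametric bound (Andersen and Gill, 1982; Begun et al., 1983).

### 2.2 Composite Partial Likelihood

Put $p_{ij}(\beta):=\operatorname{expit}\{(X_i-X_j)^\top\beta\}$. The estimator $\hat\beta_{\rm CPL}$ maximizes
$$
L_{\rm CPL}(\beta):=\prod_{i}\ \prod_{j\ne i:\,T_j\ge T_i}p_{ij}(\beta)^{\delta_i}.
$$
The score is $\sum_{i<j}(X_i-X_j)R_{ij}(\beta)$, where
$$
R_{ij}(\beta):=\delta_i\mathbf 1\{T_j\ge T_i\}\,p_{ji}(\beta)-\delta_j\mathbf 1\{T_i\ge T_j\}\,p_{ij}(\beta).
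$$
We omit the argument when $\beta=\beta_0$.

This estimator also arises elsewhere. Without censoring, it is the standard estimator of the logit probabilistic index model (Thas et al., 2012). It is the single-endpoint case of proportional win-fractions regression (Mao and Wang, 2021), and the mini-batch Cox estimator with batches of two (Tarkhan and Simon, 2020; Zeng et al., 2024).

### 2.3 Efficiency of Pairwise Methods

For two samples and $\beta_0=0$, the composite score is the statistic of Gehan (1965). Its efficiency follows from the theory of weighted log-rank tests (Gill, 1980).

For regression, Tarkhan and Simon (2020) obtain a sandwich covariance from Honoré and Powell (1994) and observe a loss of efficiency in simulations. Zeng et al. (2024) prove asymptotic normality and show that the information bound is approached as the batch size grows. Vermeulen et al. (2023) characterize the locally efficient estimator in probabilistic index models and report only a small loss for the standard one.

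To our knowledge, no earlier work bounds the efficiency of $\hat\beta_{\rm CPL}$ uniformly over covariate distributions and effect sizes. The prototype for such a statement is the bound $0.864$ of Hodges and Lehmann (1956) for the Wilcoxon test against the $t$-test.

## 3 Main Results

### 3.1 Relative Efficiency

We use three conditions, listed formally in Section B.1. Condition (RC1) asks for noninformative censoring, finite second moments and $I\succ0$. Condition (RC2) says that $X=(Z,W^\top)^\top$, where the standardized scalar $Z$ is independent of $(W,T^*,C^*)$. It describes a randomized treatment under the null hypothesis, the usual setting for Pitman efficiency, and it leaves the effects of $W$ unrestricted. Condition (RC3) appears in Section 3.4.

Define
$$
m(x,t):=\int (x-x')\frac{\lambda'}{\lambda+\lambda'}\,\nu_t(dx'),\qquad u(x,t):=\int \frac{\lambda'}{\lambda+\lambda'}\,\nu_t(dx'),
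$$
and set $J:=\int m\,x^\top dQ$, $V:=\int m\,m^\top dQ$ and $G:=JV^{-1}J$.

**Proposition 3.1 (Asymptotic variance).** *Under (RC1), $J$ and $V$ are positive definite and $\sqrt n(\hat\beta_{\rm CPL}-\beta_0)\to\mathcal N(0,G^{-1})$ in distribution. If (RC2) also holds, the relative efficiency for the coefficient of $Z$ is*
$$
\mathcal E:=\frac{(I^{-1})_{11}}{(G^{-1})_{11}}=\frac{(\int u\,dQ)^2}{\rho\int u^2\,dQ}.
$$

Proposition 3.1 puts the known sandwich formula in the form that we need. See Section B.2 for the proof.

**Remark 3.1 (Gaussian designs).** Let $X\sim\mathcal N(\mu,\Sigma)$, let $\beta_0$ be arbitrary, and let censoring be independent of $X$. If $v\neq0$ and $v^\top\beta_0=0$, a linear change of covariates makes $Z\propto v^\top\Sigma^{-1}(X-\mu)$ satisfy (RC2), with coefficient proportional to $v^\top\beta$. Hence $\mathcal E$ is the efficiency for every contrast orthogonal to $\beta_0$.

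### 3.2 Upper Bound under Arbitrary Censoring

**Theorem 3.2 (Sharp upper bound).** *Under (RC1) and (RC2),*
$$
\mathcal E\le\frac{(1-\rho/2)^2}{1-\rho+\rho^2/3}.
$$
*For each $\rho\in(0,1]$, equality holds when $\xi$ is constant and all subjects are censored at a common time, which is infinite if $\rho=1$.*

Theorem 3.2 allows censoring to depend on $W$ in any way. Without censoring, it says that the composite likelihood discards at least a quarter of the information, whatever the prognostic covariates are. See Section B.3 for the proof.

### 3.3 Lower Bounds for Log-Concave Covariates

**Theorem 3.3 (Sharp lower bounds).** *Assume (RC1), (RC2) and no censoring.*

1. *If $\xi$ has a log-concave density, then*
$$
\frac{9}{2\pi^2}\le\mathcal E\le\frac34 .
$$
*Neither constant can be improved. The lower one is approached when $\xi$ is exponential with scale tending to infinity.*
2. *If $\xi$ is Gaussian with variance $\sigma^2$, then $\mathcal E$ is strictly decreasing in $\sigma$. Its limits at $0$ and $\infty$ are $3/4$ and $3\sqrt3/\pi^2$.*

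The lower constants are about $0.456$ and $0.526$. They hold even though, under a strong signal, almost all pairwise comparisons have a nearly certain outcome. The next theorem drops (RC2) and covers every contrast.

**Theorem 3.4 (Dimension-free lower bound).** *There is an absolute constant $c_0>0$ with the following property. If (RC1) holds, there is no censoring, and $X$ has a log-concave density on $\mathbb R^p$, then $G\succeq c_0I$, for every $p$ and every $\beta_0$.*

See Sections B.4 and B.5 for the proofs.

**Remark 3.2 (Both hypotheses are needed).** The infimum of $\mathcal E$ is zero over uncensored designs without log-concavity. It is also zero over censoring distributions, even for constant $\xi$. Section B.4 gives the examples.

### 3.4 Weighting the Pairs

For a bounded measurable kernel $a$, consider the estimating function
$$
S_a(\beta):=\sum_{i\ne j}Z_i\,a(W_i,W_j)\,R_{ij}(\beta).
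$$
If $a$ is symmetric and nonnegative, $S_a$ is the score for the coefficient of $Z$ in the composite likelihood with exponents $\delta_i\,a(W_i,W_j)$. That likelihood still admits Pólya-Gamma augmentation.

Let $\mathcal E(a)$ be the Godambe information of $S_a$ (squared mean slope over asymptotic variance), divided by $I_{11}=\rho$. Section B.2 shows that
$$
\mathcal E(a)=\frac{(\int u_a\,dQ)^2}{\rho\int u_a^2\,dQ},\qquad u_a(w,t):=\int a(w,w')\frac{\lambda'}{\lambda+\lambda'}\,\nu_t(dx'). \tag{1}
$$
We exclude kernels for which $u_a=0$.

Condition (RC3) says that the censoring hazard is $c(W)h_0(t)$, where $c\equiv0$ is allowed. Put $r:=\lambda+c(W)$, and let $\mathcal S\subset[0,\infty)$ be the support of the law of $r$.

**Theorem 3.5 (Limits of weighting).** *Assume (RC1)–(RC3).*

1. *If $a$ is symmetric and nonnegative, then $\mathcal E(a)\le3/4$. If $W$ takes finitely many values, the matching weights $a(w,w')=\mathbf 1\{w=w'\}/\Pr(W=w)$ attain $3/4$.*
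2. *If $\mathcal S$ is finite, the supremum over all bounded kernels is*
$$
\sup_a\mathcal E(a)=1-\frac1\rho\,\mathbb E\left[\frac\lambda r\prod_{s\in\mathcal S}\Big(\frac{s}{s+r}\Big)^2\right].
$$
3. *If $\mathcal S$ has a limit point in $[0,\infty)$, then $\sup_a\mathcal E(a)=1$.*

Thus, when the risk is continuously distributed, the pairwise comparisons contain all the information about the coefficient of $Z$. No composite likelihood weighted by $W$ extracts more than three quarters of it. See Section B.6 for the proof.

## 4 Numerical Examples

All values in this section come from closed formulas. The bound of Theorem 3.2 equals $0.750$, $0.818$, $0.893$ and $0.964$ at $\rho=1$, $0.9$, $0.75$ and $0.5$.

Next, take two equally likely prognostic groups with hazard ratio $\theta\ne1$ and no censoring, and put $q=\theta/(1+\theta)^2$. Equation (7) below gives $\mathcal E=\frac34(1+4q)^2/(1+12q)$, and Theorem 3.5 gives $\sup_a\mathcal E(a)=(7+2q)/8$.

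| Hazard ratio | Unweighted | Best symmetric nonnegative weights | Best kernel |
|---|---|---|---|
| 2 | 0.730 | 0.750 | 0.931 |
| 4 | 0.691 | 0.750 | 0.915 |
| 10 | 0.667 | 0.750 | 0.896 |

Finally, the simulations of Tamano and Tomo (2025) without ties use eight Gaussian covariates, a constant baseline hazard and exponential censoring. By Remark 3.1 and Theorem 3.5, $\mathcal E\le3/4$ on a seven-dimensional space of contrasts. For these contrasts, a nominal 95% interval with partial likelihood width, centered at $\hat\beta_{\rm CPL}$, has limiting coverage $2\Phi(1.96\sqrt{\mathcal E})-1<0.911$.

## 5 Discussion

Our bounds concern the composite likelihood itself, and so they measure what the Newton recentering in GS4Cox recovers. They matter most when the pairwise estimator is used without such a correction, as in the other methods of Section 2.2. Ohigashi et al. (2026) also note that the calibration is difficult to extend to hierarchical models.

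The loss is not the price of a weaker model. Without censoring, every $S_a$ is unbiased under the logit probabilistic index model alone. By Theorems 3.2 and 3.5, the standard estimator of that model is therefore at most 75% efficient within its own model, at any Cox law satisfying (RC1) and (RC2) with a continuous predictor. This is an asymptotic statement, and the nearly optimal kernels may behave poorly in small samples. Positive weights can escape Theorem 3.5 if they use the risk sets, since the weights $(\lambda_i+\lambda_j)/\sum_{l:T_l\ge T_i}\lambda_l$ turn the composite score at $\beta_0$ into the partial likelihood score.

Condition (RC2) cannot simply be dropped from Theorem 3.2. For the effect of a balanced binary covariate with hazard ratio $2$ and no censoring, $J=1/18$, $V=13/720$ and $I=(2-\log3)/4$, so the efficiency is $0.759$. We have not determined the best constant in Theorem 3.4, or the analogous bounds for batches of more than two subjects.

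## Appendix A. Data-Generating Process

Let $H_0(t):=\int_0^th_0$. Applying $H_0$ to all event and censoring times almost surely preserves every comparison that involves an event time. We may therefore take $h_0\equiv1$. Then $T^*$ is exponential with rate $\lambda$ given $(X,C^*)$, and
$$
Q(dx,dt)=\lambda\,\nu_t(dx)\,dt.
$$
The process $M_i(t):=\delta_i\mathbf 1\{T_i\le t\}-\lambda_i\min(T_i,t)$ is the counting process martingale. For $b\in L^2(Q)$, the integral $\int b(X_i,t)\,dM_i(t)$ has mean zero and variance $\int b^2dQ$. Subscripts $1,2,3$ on random variables refer to independent subjects.

## Appendix B. Omitted Proofs

### B.1 Regularity Conditions

- **(RC1)** $T^*$ and $C^*\in[0,\infty]$ are independent given $X$. The function $H_0$ is finite and tends to infinity, $\mathbb E\|X\|^2<\infty$, and $I\succ0$.
- **(RC2)** $X=(Z,W^\top)^\top$, where $W$ may be absent. The scalar $Z$ has mean zero and variance one, and it is independent of $(W,T^*,C^*)$. In particular, $\lambda$ is a function of $W$.
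- **(RC3)** Given $X$, the censoring time has hazard $c(W)h_0(t)$ for some measurable $c\ge0$.

### B.2 Proof of Proposition 3.1 and Equation (1)

Let $b(X_1,X_2)$ be square integrable, and put $m_b(x,t):=\int b(x,x')\frac{\lambda'}{\lambda+\lambda'}\nu_t(dx')$. Integrating each term of $R_{12}$ over subject 2 gives
$$
\mathbb E[bR_{12}\mid\mathcal D_1]=\delta_1m_b(X_1,T_1)-\int_0^{T_1}\lambda_1m_b(X_1,t)\,dt=\int m_b(X_1,t)\,dM_1(t). \tag{2}
$$
Also,
$$
-\nabla_\beta R_{12}=(\delta_1\mathbf 1\{T_2\ge T_1\}+\delta_2\mathbf 1\{T_1\ge T_2\})\,p_{12}p_{21}(X_1-X_2).
$$
While both subjects are at risk, their first event occurs at rate $\lambda_1+\lambda_2$. Hence
$$
-\mathbb E[b\,\nabla_\beta R_{12}]=\iiint b(x,x')(x-x')\frac{\lambda\lambda'}{\lambda+\lambda'}\,\nu_t(dx)\nu_t(dx')\,dt. \tag{3}
$$
Symmetrizing the definition of $J$ gives
$$
J=\frac12\iiint(x-x')(x-x')^\top\frac{\lambda\lambda'}{\lambda+\lambda'}\,\nu_t(dx)\nu_t(dx')\,dt. \tag{4}
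$$
If $v^\top Jv=0$, then $v^\top x$ is $\nu_t$-almost surely constant for almost every $t$, so $v^\top Iv=0$. If $v^\top Vv=0$, then $v^\top m=0$ almost everywhere, so $v^\top Jv=0$. Thus $J,V\succ0$.

Let $\ell:=\binom n2^{-1}\log L_{\rm CPL}$. By (2) and the central limit theorem for $U$-statistics, $\sqrt n\nabla\ell(\beta_0)\to\mathcal N(0,4V)$. The kernel of $\nabla^2\ell$ is continuous in $\beta$ and bounded by $\|X_1-X_2\|^2$. By (3) and (4), its mean at $\beta_0$ is $-2J$. Therefore, for each $v$,
$$
n\{\ell(\beta_0+v/\sqrt n)-\ell(\beta_0)\}=v^\top\sqrt n\nabla\ell(\beta_0)-v^\top Jv+o_p(1).
$$
For concave processes, such a pointwise expansion implies that the maximizer is within $o_p(1)$ of the maximizer of the quadratic (Hjort and Pollard, 1993, Basic Corollary). This gives the limiting covariance $J^{-1}VJ^{-1}$.

Under (RC2), $Z$ is independent of the other variables under both $\nu_t$ and $Q$. The first coordinate of $m$ is $zu$, and the other coordinates do not involve $z$. Thus $I$, $J$ and $V$ are block diagonal, with first entries $\rho$, $\int u\,dQ$ and $\int u^2dQ$. This proves the proposition.

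For (1), take $b=Z_1a(W_1,W_2)$. Then $m_b=zu_a$ and $\mathbb E[bR_{12}\mid\mathcal D_2]=0$. By (2), $n^{-3/2}S_a(\beta_0)$ has limiting variance $\int u_a^2dQ$. By (3), the mean gradient of a summand is $-\int u_a\,dQ$ in the first coordinate and zero in the others. The nuisance coefficients therefore have no first-order effect, and (1) follows. ∎

### B.3 Proof of Theorem 3.2

*Step 1: reduction to finitely many types.* Put $\Lambda:=\lambda_1+\lambda_2+\lambda_3$. Conditioning on the pairs $(\lambda_i,C_i^*)$ gives
$$
\begin{aligned}
\rho&=\mathbb E\int_0^{C_1^*}\lambda_1e^{-\lambda_1t}\,dt,\\
\int u\,dQ&=\mathbb E\int_0^{C_1^*\wedge C_2^*}\lambda_1p_{21}e^{-(\lambda_1+\lambda_2)t}\,dt,\\
\int u^2dQ&=\mathbb E\int_0^{C_1^*\wedge C_2^*\wedge C_3^*}\lambda_1p_{21}p_{31}e^{-\Lambda t}\,dt.
\end{aligned} \tag{5}
$$
Each inner integral lies in $[0,1]$. By the strong law for $V$-statistics, these three quantities are the limits of their values under empirical distributions of $(\lambda,C^*)$. The claimed bound is continuous in $\rho$. It therefore suffices to treat the uniform distribution on $N$ points $(\lambda_i,c_i)$, with repetitions allowed.

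*Step 2: a Cauchy matrix.* Define
$$
\varphi_i(t):=\big(N^{-1}\lambda_ie^{-\lambda_it}\mathbf 1\{t\le c_i\}\big)^{1/2},\qquad K_{ij}(t):=\frac{2\varphi_i(t)\varphi_j(t)}{\lambda_i+\lambda_j}.
$$
The matrix $K$ is positive semidefinite because $(\lambda_i+\lambda_j)^{-1}=\int_0^\infty e^{-\lambda_is}e^{-\lambda_js}ds$. Moreover, $\operatorname{tr}K(0)=1$.

If $u_i(t)$ is the value of $u$ for type $i$, then $(K\varphi)_i=2u_i\varphi_i$. Consequently
$$
\mu_j:=\int_0^\infty\varphi^\top K^j\varphi\,dt=\int(2u)^j\,dQ\quad(j=0,1,2),\qquad \mathcal E=\frac{\mu_1^2}{\rho\,\mu_2}.
$$

Between censoring times, $K'=-\varphi\varphi^\top$. At a censoring time, $K$ is replaced by $PKP$ for a coordinate projection $P$. This cannot increase any ordered eigenvalue, since $PKP$ has the same eigenvalues as $K^{1/2}PK^{1/2}\preceq K$.

Let $\psi\ge0$ be continuous, let $\Psi(y):=\int_0^y\psi$, and let $b>0$. Between censoring times,
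$$
\frac d{dt}\operatorname{tr}\Psi(bK)=-b\,\varphi^\top\psi(bK)\varphi.
$$
This is immediate for polynomial $\psi$ and follows in general by uniform approximation. The function $\operatorname{tr}\Psi(bK)$ is nonnegative and has only downward jumps. Hence
$$
b\int_0^\infty\varphi^\top\psi(bK)\varphi\,dt\le\operatorname{tr}\Psi(bK(0)). \tag{6}
$$

*Step 3: the choice of $\psi$.* Set
$$
\alpha_0:=1-\rho,\qquad\alpha_1:=\alpha_0+\frac{2\rho(3-\rho)}{3(2-\rho)}>1,\qquad\psi(y):=\{(y-\alpha_0)(\alpha_1-y)\}_+.
$$
With $d=\alpha_1-\alpha_0$, we have $\psi(1)=\rho(d-\rho)$ and $\Psi(1)=d\rho^2/2-\rho^3/3$. These two numbers are equal.

The function $y\psi(y)-\Psi(y)$ has derivative $y\psi'(y)$. It therefore vanishes on $[0,\alpha_0]$, increases and then decreases on $[\alpha_0,\alpha_1]$, and is constant afterwards. Since it vanishes at $1$, it is nonnegative before $1$ and nonpositive after $1$. Thus $\Psi(y)/y$ is largest at $y=1$, and the right side of (6) is at most $b\Psi(1)\operatorname{tr}K(0)=b\Psi(1)$.

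Write $\alpha:=\alpha_0+\alpha_1$ and $\mu_j^*:=\int_{\alpha_0}^1y^jdy$. We have $\psi(y)\ge\alpha y-y^2-\alpha_0\alpha_1$, with equality on $[\alpha_0,1]$. Since $\mu_0=\mu_0^*=\rho$, inequality (6) yields
$$
\alpha b\mu_1-b^2\mu_2\le\alpha\mu_1^*-\mu_2^*\le\frac{(\alpha\mu_1^*)^2}{4\mu_2^*}.
$$
Taking $b=\alpha\mu_1/(2\mu_2)$ gives $\mu_1^2/\mu_2\le(\mu_1^*)^2/\mu_2^*$. The bound follows from $\mu_1^*=\rho(1-\rho/2)$ and $\mu_2^*=\rho(1-\rho+\rho^2/3)$.

Finally, if $\lambda\equiv1$ and $C^*\equiv-\log(1-\rho)$, the image of $Q$ under $2u=e^{-t}$ is Lebesgue measure on $[1-\rho,1]$. Then $\mu_j=\mu_j^*$ and equality holds. ∎

### B.4 Proof of Theorem 3.3 and Remark 3.2

Define
$$
k(d):=\frac1{2\cosh(d/2)},\qquad k_{ij}:=k(\xi_i-\xi_j)=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad\kappa:=k_{12}k_{13}k_{23}.
$$
Note that $k^2$ is the logistic density and that $(\log k)''=-k^2$. Put $A:=\mathbb Ek_{12}^2$ and $B:=\mathbb E\kappa$.

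Without censoring, (5) gives $\int u\,dQ=A$ and $\int u^2dQ=\mathbb E[\kappa(\lambda_2+\lambda_3)/\Lambda]$. The latter equals $2B/3$ by exchangeability. Therefore
$$
\mathcal E=\frac{3A^2}{2B}. \tag{7}
$$

*Step 1: an identity for triples.* Expanding in the $\lambda_i$ shows that
$$
\kappa^{-1}=2+\sum_{i\ne j}\frac{\lambda_i}{\lambda_j},\qquad\sum_{i<j}k_{ij}^{-2}=6+\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}=\kappa^{-1}+4.
$$
Multiplying by $\kappa^2$ gives
$$
k_{12}^2k_{13}^2+k_{12}^2k_{23}^2+k_{13}^2k_{23}^2=\kappa+4\kappa^2. \tag{8}
$$
Let $g(x):=\mathbb E\,k(x-\xi)^2$. Then $\mathbb Eg(\xi)=A$ and $3\,\mathbb Eg(\xi)^2=\mathbb E(\kappa+4\kappa^2)$.

Now regard $\kappa$ as a function of the gaps $(d_1,d_2)=(\xi_1-\xi_2,\xi_2-\xi_3)\in\mathbb R^2$, and integrate with respect to Lebesgue measure. By (8), $\iint(\kappa+4\kappa^2)=3$. With $\tau_i=\tanh(d_i/2)$, we have $\kappa=2k(d_1)^2k(d_2)^2/(1+\tau_1\tau_2)$, and $\tau_i$ has derivative $2k(d_i)^2$. Summing over the six orderings of the triple gives
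$$
\iint\kappa=3\int_0^1\!\!\int_0^1\frac{d\tau_1\,d\tau_2}{1+\tau_1\tau_2}=\frac{\pi^2}4. \tag{9}
$$

*Step 2: a correlation inequality.* Let $\xi$ have a log-concave density $f$. We claim that
$$
\frac{\mathbb E\kappa^2}{\mathbb E\kappa}\ge\frac{\iint\kappa^2}{\iint\kappa}. \tag{10}
$$
Identify the gaps with the point $x$ of the plane $x_1+x_2+x_3=0$ that has these gaps. Their density is $f_\star(x)=\int\prod_{i=1}^3f(x_i+s)\,ds$. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). The function $\kappa$ is log-concave too, and both are invariant under permutations of $x$.

It suffices to integrate over $x_1\ge x_2\ge x_3$. In the coordinates $y=(x_1,x_1+x_2)$, this region is
$$
D=\{y:\ d_1=2y_1-y_2\ge0,\ \ d_2=2y_2-y_1\ge0\}.
$$
It is convex and closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

If $y\le y'$ coordinatewise in $D$, then $x$ is majorized by $x'$, so $x$ is a convex combination of permutations of $x'$. Hence $\kappa$ and $f_\star$ are nonincreasing on $D$. Furthermore, on $D$,
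$$
\frac{\partial^2\log\kappa}{\partial y_1\partial y_2}=2k(d_1)^2+2k(d_2)^2-k(d_1+d_2)^2>0.
$$
For incomparable $y,y'\in D$, the rectangle with corners $y$, $y'$, $y\vee y'$ and $y\wedge y'$ lies in $D$. Integrating over it shows that $\omega:=\kappa\mathbf 1_D$ satisfies $\omega(y)\omega(y')\le\omega(y\vee y')\omega(y\wedge y')$. For all other pairs $y,y'$ this inequality is trivial.

The four functions theorem (Karlin and Rinott, 1980, Theorem 2.1) states that nonnegative measurable functions on $\mathbb R^2$ with $f_1(y)f_2(y')\le f_3(y\vee y')f_4(y\wedge y')$ satisfy $\int f_1\int f_2\le\int f_3\int f_4$. By the preceding properties, it applies to
$$
(f_1,f_2,f_3,f_4)=(\omega\kappa,\ \omega f_\star,\ \omega,\ \omega\kappa f_\star).
$$
The conclusion is $\int_D\kappa^2\int_D\kappa f_\star\le\int_D\kappa\int_D\kappa^2f_\star$, which is (10).

Combining (10) with Step 1 gives $3\,\mathbb Eg(\xi)^2/B\ge12/\pi^2$, that is,
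$$
B\le\frac{\pi^2}4\,\mathbb Eg(\xi)^2. \tag{11}
$$

*Step 3: concavity on the quantile scale.* Let $F$ be the distribution function of $\xi$. Since $k^2$ is even and decreases to zero on $[0,\infty)$,
$$
g(x)=\int_0^\infty\{F(x+b)-F(x-b)\}\,\{-(k^2)'(b)\}\,db.
$$
Put $x=F^{-1}(q)$ for $q\in(0,1)$. The derivative in $q$ of the first factor is
$$
\frac{f(x+b)}{f(x)}-\frac{f(x-b)}{f(x)},
$$
which is nonincreasing by log-concavity. Thus $\gamma:=g\circ F^{-1}$ is nonnegative and concave on $(0,1)$.

Every such function satisfies $\int_0^1\gamma^2\le\frac43(\int_0^1\gamma)^2$ (Favard, 1933). Hence $\mathbb Eg(\xi)^2\le\frac43A^2$. By (11), $B\le\pi^2A^2/3$, and (7) gives $\mathcal E\ge9/(2\pi^2)$. The upper bound is Theorem 3.2 with $\rho=1$.

*Step 4: sharpness.* Let $\xi=\sigma\xi_0$, where $\xi_0$ has a fixed log-concave density $f$. As $\sigma\to0$, we have $A\to1/4$ and $B\to1/8$, so $\mathcal E\to3/4$.

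For $\sigma\to\infty$, note that the gaps have density $\sigma^{-2}\int f(s+d_1/\sigma)f(s)f(s-d_2/\sigma)\,ds$. Since $f$ is bounded and almost everywhere continuous, dominated convergence and (9) give $\sigma^2B\to\frac{\pi^2}4\int f^3$. In the same way, $\sigma A\to\int f^2$. Therefore
$$
\mathcal E\longrightarrow\frac6{\pi^2}\,\frac{(\int f^2)^2}{\int f^3}.
$$
The last ratio is $3/4$ for the exponential density and $\sqrt3/2$ for the Gaussian density.

*Step 5: Gaussian monotonicity.* Put $s=\sigma^{-2}$, $y=\xi_1-\xi_2$ and $z=\xi_3-(\xi_1+\xi_2)/2$. Up to constants that do not depend on $s$,
$$
A=s^{1/2}\int k(y)^2e^{-sy^2/4}\,dy,\qquad B=s\iint\kappa\,e^{-s(y^2/4+z^2/3)}\,dy\,dz.
$$
Let $\mathbb E_A$ and $\mathbb E_B$ denote expectations under the normalized integrands. The three squared differences of the triple sum to $6(y^2/4+z^2/3)$, and they have the same law under $\mathbb E_B$. Thus $\mathbb E_B(y^2/4+z^2/3)=\mathbb E_By^2/2$, and
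$$
\frac d{ds}\log\mathcal E=\frac12\big(\mathbb E_By^2-\mathbb E_Ay^2\big).
$$
Since $\kappa=k(y)^2\cosh(y/2)/\{\cosh(y/2)+\cosh z\}$, the density of $y$ under $\mathbb E_B$ relative to that under $\mathbb E_A$ is proportional to
$$
\int\frac{\cosh(y/2)}{\cosh(y/2)+\cosh z}\,e^{-sz^2/3}\,dz.
$$
This is strictly increasing in $|y|$, so $\mathbb E_By^2>\mathbb E_Ay^2$. Hence $\mathcal E$ is strictly decreasing in $\sigma$. ∎

*Examples for Remark 3.2.* First, let $\xi=jL$ with probability $q_j$, where $q_0=\varepsilon$ and $q_1=\dots=q_N=(1-\varepsilon)/N$. As $L\to\infty$, (7) gives $\mathcal E\to\frac34(\sum q_j^2)^2/\sum q_j^3$. This tends to $3\varepsilon/4$ as $N\to\infty$.

Second, let $\lambda\equiv1$, and let $C^*=\infty$ with probability $\varepsilon$ and $C^*=\varepsilon^2$ otherwise. As $\varepsilon\to0$, (5) gives $\rho\sim\varepsilon$, $\int2u\,dQ\sim3\varepsilon^2/2$ and $\int4u^2dQ\sim\varepsilon^2$. Thus $\mathcal E\sim9\varepsilon/4$.

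### B.5 Proof of Theorem 3.4

We keep $k$, $\kappa$ and $g$ from Section B.4. Fix $v\ne0$, and put $U:=v^\top X$ and $\Delta_{ij}:=U_i-U_j$. Let $h$ be the density of $Y:=\log T$, let $h_*:=\sup h$, and let $s^2(y):=\operatorname{Var}(U\mid Y=y)$.

Given $\xi$, the density of $Y$ is $q(y+\xi)$, where $q(y)=\exp(y-e^y)$. Direct integration gives $\int q(y+x)q(y+x')\,dy=k(x-x')^2$. It follows that
$$
g(x)=\int q(y+x)h(y)\,dy\le h_*.
$$
The same identity, together with (4) and the definition of $I$, gives
$$
v^\top Jv=\tfrac12\mathbb E[\Delta_{12}^2k_{12}^2]=\int s^2h^2\,dy,\qquad v^\top Iv=\int s^2h\,dy. \tag{12}
$$

*Step 1: comparison of $V$ with $J$.* As in (5), and then by relabeling subjects,
$$
v^\top Vv=\mathbb E\Big[\Delta_{12}\Delta_{13}\,\kappa\,\frac{\lambda_2+\lambda_3}\Lambda\Big]=\mathbb E\Big[(\Delta_{21}\Delta_{23}+\Delta_{31}\Delta_{32})\frac{\kappa\lambda_1}\Lambda\Big]=\mathbb E\Big[\Delta_{23}^2\frac{\kappa\lambda_1}\Lambda\Big].
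$$
Since $(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)\ge\lambda_1\Lambda$,
$$
\frac{\kappa\lambda_1}\Lambda\le k_{23}^2\,\frac{\lambda_1(\lambda_2+\lambda_3)}{\Lambda^2}=k_{23}^2\,k\big(\xi_1-\log(\lambda_2+\lambda_3)\big)^2.
$$
Averaging over $\xi_1$ and using $g\le h_*$ gives $v^\top Vv\le2h_*\,v^\top Jv$. The number $h_*$ does not depend on $v$. Hence $V\preceq2h_*J$, and so $G\succeq J/(2h_*)$.

*Step 2: comparison of $J$ with $I$.* By (12), it remains to bound
$$
\frac{\int s^2h^2}{2h_*\int s^2h} \tag{13}
$$
from below by an absolute constant.

The variable $Y+\xi$ has the log-concave density $q$ and is independent of $X$. The pair $(U,Y)$ is a surjective linear image of $(X,Y+\xi)$, so it has a log-concave density on $\mathbb R^2$. The ratio (13) is unchanged by affine rescaling of either variable and by subtracting a multiple of $Y$ from $U$. We may thus assume that $(U,Y)$ has mean zero and identity covariance.

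A log-concave density with identity covariance is bounded by a constant that depends only on its dimension (Lovász and Vempala, 2007, Theorem 5.14). Let $L$ be such a constant for dimensions one and two. Then $h_*\le L$, and the conditional density of $U$ given $Y=y$ is at most $L/h(y)$. A density bounded by $b$ has variance at least $1/(12b^2)$, so $s^2\ge h^2/(12L^2)$.

Chebyshev's inequality gives $\int_{-2}^2h\ge3/4$, and Hölder's inequality then gives $\int h^4\ge(3/4)^4/4^3$. Finally, $\int s^2h\le\operatorname{Var}U=1$. Therefore (13) is at least
$$
c_0:=\frac{(3/4)^4}{24\cdot4^3L^3}.
$$
This completes the proof. ∎

### B.6 Proof of Theorem 3.5

Under (RC3), $\Pr(T\ge t\mid X)=e^{-rt}$. Hence $\rho=\mathbb E(\lambda/r)$, and $\int e^{-jrt}dQ=\rho/(j+1)$ for $j\ge0$.

*Part 1.* Put $b_{12}:=a(W_1,W_2)\lambda_1\lambda_2/(\lambda_1+\lambda_2)$, which is symmetric and nonnegative. By symmetry and the convexity of $x\mapsto1/x$,
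$$
\int u_ae^{-rt}\,dQ=\mathbb E\Big[\frac{b_{12}}2\Big(\frac1{2r_1+r_2}+\frac1{r_1+2r_2}\Big)\Big]\ge\frac23\,\mathbb E\frac{b_{12}}{r_1+r_2}=\frac23\int u_a\,dQ.
$$
The Cauchy–Schwarz inequality now gives $\frac49(\int u_a\,dQ)^2\le\frac\rho3\int u_a^2dQ$, that is, $\mathcal E(a)\le3/4$. The matching weights give $u_a=e^{-rt}/2$, for which (1) equals $3/4$.

*Parts 2 and 3.* We apply the classical Müntz–Szász argument (Borwein and Erdélyi, 1995, Section 4.2) for each value of $w$. The functions $u_a$ form a linear subspace $\mathcal U$ of the $Q$-square-integrable functions of $(w,t)$. By (1), $\mathcal E(a)$ is the squared cosine of the angle between $u_a$ and the constant $1$. Thus
$$
\sup_a\mathcal E(a)=1-\rho^{-1}\operatorname{dist}(1,\mathcal U)^2.
$$
By Fubini's theorem, a function $\zeta$ is orthogonal to $\mathcal U$ if and only if
$$
\hat\zeta(w,s):=\int_0^\infty\zeta(w,t)\,e^{-\{r(w)+s\}t}\,dt
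$$
vanishes at $s=r(w')$ for almost every $(w,w')$. For almost every $w$, the function $\hat\zeta(w,\cdot)$ is analytic on $\operatorname{Re}s>-r(w)/2$. The condition therefore says that $\hat\zeta(w,\cdot)$ vanishes on $\mathcal S$ for almost every $w$.

If $\mathcal S$ has a limit point in $[0,\infty)$, the identity theorem and the uniqueness of Laplace transforms give $\zeta=0$. Then $\mathcal U$ is dense, which proves Part 3.

If $\mathcal S$ is finite, the same description shows that the projection of $1$ onto the closure of $\mathcal U$ is computed separately for each $w$. It is the projection onto $\operatorname{span}\{e^{-st}:s\in\mathcal S\}$ in $L^2(e^{-rt}dt)$. The squared distance is the ratio of the Gram determinants $\det[(s+s'+r)^{-1}]$ over $\mathcal S\cup\{0\}$ and over $\mathcal S$. By Cauchy's determinant formula, it equals
$$
\frac1r\prod_{s\in\mathcal S}\Big(\frac s{s+r}\Big)^2.
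$$
Multiplying by $\lambda$ and averaging over $W$ gives $\operatorname{dist}(1,\mathcal U)^2$, which proves Part 2. ∎
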